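# Maximum Principle for State-Constrained Optimal Control of the Prescribed Mean Curvature Equation with Discontinuous States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Pontryagin maximum principle for the equation $-\nabla\cdot(\nabla y/\sqrt{1+|\nabla y|^2})=f(x,y,u)$, with $f_y\le0$, relaxed zero Dirichlet data on a bounded $C^3$ domain, a nonconvex control set and a nondegenerate $C^1$ pointwise state constraint. The dimension is arbitrary, the data need not be small, and the equation is not regularized. The states are bounded $BV$ functions. They may jump, and a control may have no state or infinitely many. The key fact is that the singular set of a state has zero capacity for the linearized operator. The principle holds in qualified form for almost every constraint level, unless the optimal surface has a floating piece of extreme curvature. This exception does not occur if $f_y<0$, and it cannot be removed in general. If $f_y\le-c_0<0$, we also prove that the state is a $C^1$ function of the source, from $L^\infty$ to $L^q$, $q<\infty$.

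**Keywords.** prescribed mean curvature, bounded variation, optimal control, Pontryagin's principle, state constraints.

**AMS subject classifications.** 49K20, 35J93, 49Q20

## §1. Introduction.

The purpose of this paper is to establish Pontryagin's principle for state-constrained control of surfaces of prescribed mean curvature, including capillary surfaces. The control is distributed and merely measurable, and its values lie in a set with no convexity properties.

For semilinear elliptic equations the principle was obtained in [3,4,20]. Casas and Yong [6] proved a weak and a strong version for quasilinear operators $-\nabla\cdot a(x,\nabla y)$ with $a_\zeta$ comparable to $(\kappa+|\zeta|)^{\alpha-2}$, where $\kappa>0$ and $\alpha>1$. See also [5], and [12] for degenerate equations. The argument of [6] rests on two facts: every control has exactly one state, and the states are bounded in $C^{1,\beta}(\bar\Omega)$, so that the linearized equation is uniformly elliptic.

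The mean curvature operator has the limiting growth $\alpha=1$, and both facts fail for it. A state may jump, have a Cantor part, or leave its boundary values. A control may have no state, or an infinite dimensional family of states. The linearized operator may have infinite dimensional kernel and cokernel, so that the usual finite codimension condition [11] is not available.

We prove the following for bounded $BV$ states, under the assumptions of §2.

1. Every state is $C^1$ on an open set of full measure. The complement has zero capacity for the linearized operator, and a nondegenerate $C^1$ state constraint is never active there (Theorem 3.1, Lemma 6.2).
2. Every optimal pair satisfies the maximum principle, with an adjoint state that has no flux through the singular set (Theorem 6.1).
3. If the optimal pair has no *saturated component* (§5), the multipliers of the cost and of the constraint do not both vanish. For almost every constraint level the first can then be taken to be $-1$ (Theorem 7.2). There is no saturated component if $f_y<0$. Without this proviso both assertions are false (Example 7.3).
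4. If $f_y\le-c_0<0$, the state is continuously Fréchet differentiable with respect to the source, from $L^\infty$ to $L^q$, $q<\infty$ (Theorem 4.4). This holds although the state equation is a nonsmooth variational inequality.

The hypotheses on $f$ and on the cost are those of [6]. The hypothesis on the constraint is more restrictive as regards smoothness and nondegeneracy.

Other work on this operator avoids singular states. Antil and Walker [1] control the mean curvature equation for small data, where the states are smooth. In bilevel problems with linear growth it is customary to derive optimality conditions after adding an elliptic term [7]. For semilinear equations without well-posedness, see [18,19]. We know of no earlier maximum principle for the mean curvature equation that admits discontinuous states.

Several of our tools are borrowed. The passage from a function to its subgraph is due to Miranda (see [10]), and we use the regularity theory of almost minimal boundaries [2,8,13,16]. Our cut-off functions adapt a device from the uniqueness theory of generalized Schrödinger operators [15]. Floating components are related to Giusti's extremal domains [9]. The adjoint state is defined by Stampacchia's duality method [17], and the diffuse spike variations come from [6,11]. In place of Ekeland's principle we use a fixed point argument that produces exactly feasible pairs.

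The problem is formulated in §2. The states are studied in §3 and the linearized equation in §4. Variations of feasible pairs are constructed in §5. The weak and strong principles are proved in §§6 and 7.

## §2. Formulation of the Problem.

Put $a(\zeta)=\zeta/\sqrt{1+|\zeta|^2}$. The state equation is
$$
\begin{cases}-\nabla\cdot a(\nabla y(x))=f(x,y(x),u(x))&\text{in }\Omega,\\ y|_{\partial\Omega}=0.\end{cases}\tag{2.1}
$$
The following assumptions are in force throughout.

**(A1)** $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded domain with $C^3$ boundary, and $U$ is a nonempty Borel subset of a Euclidean space.

**(A2)** $f:\Omega\times\mathbb R\times U\to\mathbb R$ is measurable in $x$, the functions $f$ and $f_y$ are continuous in $(y,u)$, and $f_y\le0$. For each $N$ there is a constant $M_N$ such that $|f|+|f_y|\le M_N$ when $|y|\le N$.

**(A3)** $f^0:\Omega\times\mathbb R\times U\to\mathbb R$ is measurable in $x$, and $f^0$ and $f^0_y$ are continuous in $(y,u)$. For each $N$ there is $\varphi_N\in L^1(\Omega)$ such that $|f^0|+|f^0_y|\le\varphi_N(x)$ when $|y|\le N$.

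**(A4)** $g\in C^1(\bar\Omega\times\mathbb R)$, $g(x,0)\le0$ for $x\in\partial\Omega$, and $g_y\ne0$ wherever $g>0$.

For instance, (A4) holds for $g=y-\phi_2(x)$ and for $g=(y-\phi_1(x))(y-\phi_2(x))$, if $\phi_i\in C^1(\bar\Omega)$ and $\phi_1\le0\le\phi_2$ on $\partial\Omega$.

We interpret (2.1) in the usual generalized sense [10]. For $v\in BV(\Omega)$ and $O\subset\Omega$ open, let
$$
\mathcal A_O(v)=\int_O\sqrt{1+|\nabla v|^2}\,dx+|D^sv|(O),\qquad \mathcal A(v)=\mathcal A_\Omega(v)+\int_{\partial\Omega}|v|\,d\mathcal H^{n-1}.
$$
The functional $\mathcal A$ is convex and lower semicontinuous in $L^1$. Since $\mathcal A_O(v)$ is the perimeter of the subgraph of $v$ in $O\times\mathbb R$,
$$
\mathcal A_O(v\wedge w)+\mathcal A_O(v\vee w)\le\mathcal A_O(v)+\mathcal A_O(w).\tag{2.2}
$$
For $y\in BV(\Omega)\cap L^\infty(\Omega)$ and $s\in L^\infty(\Omega)$, we write $\mathcal My=s$ if
$$
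\mathcal A(v)\ge\mathcal A(y)+\int_\Omega s(v-y)\,dx,\qquad\forall v\in BV(\Omega).\tag{2.3}
$$

**Lemma 2.1.** *(i) If $\mathcal My_i=s_i$, $i=1,2$, and $t\ge0$, then*
$$
\int_\Omega(s_1-s_2)(y_1-y_2-t)^+dx\ge0 .
$$
*In particular, if $s_1<s_2$ a.e. on $\{y_1-y_2>t\}$, then $y_1-y_2\le t$ a.e.*

*(ii) Let $\mathcal My_k=s_k$, with $y_k$ and $s_k$ bounded in $L^\infty$. Along a subsequence, $y_k\to y$ in $L^1$, $s_k\to s$ weakly$^*$, and $\mathcal My=s$.*

*(iii) Let $F(x,t)$ be a Carathéodory function, bounded for bounded $t$, such that $F(x,t)+\varepsilon t$ is nonincreasing in $t$ for some $\varepsilon>0$. Then $\mathcal My=F(\cdot,y)$ has exactly one solution.*

*Proof.* (i) Let $w=(y_1-y_2-t)^+$. We have $|y_1-w|+|y_2+w|\le|y_1|+|y_2|$, also for the traces. Together with (2.2), applied to $y_1$ and $y_2+t$, this gives
$$
\mathcal A(y_1-w)+\mathcal A(y_2+w)\le\mathcal A(y_1)+\mathcal A(y_2).
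$$
Now use $y_1-w$ and $y_2+w$ in the two inequalities (2.3) and add.

(ii) Taking $v=0$ in (2.3) bounds $y_k$ in $BV$. Compactness and lower semicontinuity give the result.

(iii) Truncation at $\pm\|F(\cdot,0)\|_\infty/\varepsilon$ does not increase $\mathcal A(v)-\int_\Omega\int_0^vF\,dt\,dx$. Hence this functional has a minimizer $y$ in $BV\cap L^\infty$. Comparing with $y+\theta(v-y)$ and letting $\theta\downarrow0$ gives (2.3) for bounded $v$, and then for all $v$ by truncation. Uniqueness follows from (i). $\square$

Let $\mathcal U$ be the set of measurable maps $u:\Omega\to U$. A pair $(y,u)$ with $u\in\mathcal U$ is *feasible* if $\mathcal My=f(\cdot,y,u)$. Given $\delta>0$, it is *admissible* if in addition
$$
g(x,y(x))\le\delta\qquad\text{a.e. in }\Omega.\tag{2.4}
$$

**Problem $(P_\delta)$.** Minimize $J(y,u)=\int_\Omega f^0(x,y(x),u(x))\,dx$ over all admissible pairs.

A minimizer is called an *optimal pair*.

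**Example 2.2.** Let $n=1$, and extend functions by zero outside $\Omega$. Then (2.3) is a convex problem for the measure $Dv$ on $\bar\Omega$, with the single constraint $Dv(\bar\Omega)=0$. By the multiplier rule, $\mathcal My=s$ if and only if there is a Lipschitz function $\sigma$, with $\sigma'=-s$ and $|\sigma|<1$ a.e., such that
$$
Dy=\frac{\sigma}{\sqrt{1-\sigma^2}}\,dx+m_+-m_-,\tag{2.5}
$$
where $m_\pm$ are finite nonnegative measures on $\{\sigma=\pm1\}$.

Take $\Omega=(-3,3)$ and $f=u$. Let $C\subset[-2,-1]$ be a null Cantor set containing $-2$ and $-1$, whose gaps have lengths $\ell_j$ with $\sum\sqrt{\ell_j}<\infty$. Let $\sigma$ be odd and equal to $1-\operatorname{dist}(x,C)$ on $[-3,0]$. The control $u=-\sigma'$ takes the values $\pm1$. Every finite measure $m_+\ge0$ on $C$, with $m_-$ its mirror image, gives a state for this one control.

## §3. Regularity of the States.

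Let $\mathcal My=s$. The *regular set* $R=R(y)$ consists of the points of $\bar\Omega$ having a neighborhood in which $y$ agrees a.e. with a $C^1$ function vanishing on $\partial\Omega$. Neighborhoods are taken relative to $\bar\Omega$, and on $R$ we use the $C^1$ representative. The *singular set* is $S=\bar\Omega\setminus R$. By (2.3), $-\nabla\cdot a(\nabla y)=s$ weakly in $R\cap\Omega$.

**Theorem 3.1.** *Let $\mathcal My=s$. Then:*

*(i) $|S|=0$.*

*(ii) Let $\mathcal My_k=s_k$, with $y_k,s_k$ bounded in $L^\infty$ and $y_k\to y$ in $L^1$. Every compact $K\subset R$ lies in $R(y_k)$ for large $k$, and $(y_k,\nabla y_k)\to(y,\nabla y)$ uniformly on $K$.*

*(iii) There are $\eta_j\in C_c(R)\cap W^{1,2}(\Omega)$, $0\le\eta_j\le1$, equal to $1$ on any given compact subset of $R$ for large $j$, such that*
$$
\int_R\langle a_\zeta(\nabla y)\nabla\eta_j,\nabla\eta_j\rangle\,dx\to0.\tag{3.1}
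$$

*(iv) Let $\phi$ be $C^1$ near $x_0\in\bar\Omega$, with $y\le\phi$ a.e. near $x_0$ and $\operatorname{ess\,lim\,sup}_{x\to x_0}y=\phi(x_0)$. If $x_0\in\Omega$, then $x_0\in R$. If $x_0\in\partial\Omega$, then $\phi(x_0)\le0$.*

We first state the facts from geometric measure theory that we need. Let $B$ be a Lipschitz field of symmetric, uniformly positive definite matrices on an open subset of $\mathbb R^{n+1}$. Put
$$
P_B(E)=\int_{\partial^*E}\langle BN_E,N_E\rangle^{1/2}d\mathcal H^n,
$$
where $N_E$ is the outer normal. Call $E$ *$\Lambda$-minimal* if, locally, $P_B(E)\le P_B(E')+\Lambda|E\triangle E'|$ for all compact modifications $E'$ of $E$. Let $\Gamma$ be the support of $|D\chi_E|$. Let $\Gamma_{\rm reg}$ be the set of points of $\Gamma$ near which $E$ is, in rotated coordinates, the subgraph of a $C^1$ function. For $\Lambda$-minimal sets the following hold.

**(G1)** Locally, $\mathcal H^n(\Gamma\cap B_r)\le Cr^n$ for small balls $B_r$.

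**(G2)** $\Gamma\setminus\Gamma_{\rm reg}$ is relatively closed. It is empty if $n\le6$, and has Hausdorff dimension at most $n-7$ otherwise.

**(G3)** If $\Lambda$-minimal sets $E_k$ converge to $E$ in $L^1_{\rm loc}$, then in a fixed neighborhood of any point of $\Gamma_{\rm reg}$ they are, for large $k$, subgraphs of functions converging in $C^1$.

**(G4)** If $B=I$, and near $X\in\Gamma$ the set $E$ lies on one side of a $C^1$ hypersurface through $X$, then $X\in\Gamma_{\rm reg}$.

For (G1)–(G3), see [13, Chapters 21, 26, 28] when $B=I$, and [16] (also [2,8]) for variable $B$. Property (G3) is the standard combination of the small excess regularity theorem with the convergence of perimeters. Property (G4) holds because a minimal cone contained in a half-space is a half-space [10, Chapter 15].

*Proof of Theorem 3.1.* **Step 1. Reflection.** Glue two copies of $\bar\Omega$ along $\partial\Omega$, using the signed distance as transversal coordinate. This gives a closed $C^2$ manifold $\tilde\Omega$ with a Lipschitz Riemannian metric. Let $\tilde y,\tilde s$ be the odd extensions of $y,s$.

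If $v\in BV(\tilde\Omega)$ has restrictions $v_\pm$ to the two copies, convexity shows that its area satisfies
$$
\tilde{\mathcal A}(v):=\mathcal A_\Omega(v_+)+\mathcal A_\Omega(v_-)+\int_{\partial\Omega}|v_+-v_-|\,d\mathcal H^{n-1}\ge2\mathcal A\Big(\frac{v_+-v_-}2\Big),
$$
with equality for odd $v$. Hence $\tilde y$ minimizes $\tilde{\mathcal A}(v)-\int\tilde sv$.

Let $E=\{(x,t)\in\tilde\Omega\times\mathbb R:t<\tilde y(x)\}$. Its perimeter is $\tilde{\mathcal A}(\tilde y)$. If $E'\triangle E$ is bounded and $T$ is large, put $v(x)=\int_{-T}^T\chi_{E'}(x,t)\,dt-T$. The perimeter of $E'$ is at least $\tilde{\mathcal A}(v)$. Over each copy of $\Omega$ this is Miranda's inequality [10, Chapter 14], and over $\partial\Omega$ it is the triangle inequality for the traces. Moreover $\int|v-\tilde y|\le|E\triangle E'|$.

Thus, in local coordinates, $E$ is $\Lambda$-minimal for a Lipschitz field $B$ that depends only on $\Omega$, with $\Lambda\le C\|s\|_\infty$. The set $\Gamma$ is compact and projects onto $\tilde\Omega$.

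**Step 2. Proof of (i) and (ii).** On $\Gamma_{\rm reg}$ let $\nu$ be the vertical component of the outer unit normal. It is continuous and nonnegative. Near a point where $\nu>0$, the set $E$ is the vertical subgraph of a $C^1$ function, which must be $\tilde y$. Conversely, $\nu>0$ over every open set where $\tilde y$ is $C^1$. An odd continuous function vanishes on $\partial\Omega$, so $\{\nu>0\}$ is exactly the graph of $\tilde y$ over $R$ and its mirror image.

The projection of $\{\nu=0\}$ is null by the area formula, and that of $\Gamma\setminus\Gamma_{\rm reg}$ is null by (G2). This proves (i). Applying (G3) at the points of the graph over $K$ proves (ii).

**Step 3. We show that $\nu\in W^{1,2}_{\rm loc}(\Gamma_{\rm reg})$.** In rotated coordinates, $\Gamma_{\rm reg}$ is locally the graph of a $C^1$ function $w(\xi)$. Its area is $\int\Phi(\xi,w,\nabla w)\,d\xi$, where
$$
\Phi(\xi,t,\zeta)=\langle B(\xi,t)(-\zeta,1),(-\zeta,1)\rangle^{1/2}.
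$$
Compare $w$ with $w\pm\theta\varphi$ and let $\theta\downarrow0$. Since $\Phi$ is Lipschitz in $t$, $\Lambda$-minimality gives
$$
\Big|\int\langle\Phi_\zeta(\xi,w,\nabla w),\nabla\varphi\rangle\,d\xi\Big|\le C\int|\varphi|\,d\xi .
$$
So $\nabla\cdot\Phi_\zeta(\xi,w,\nabla w)\in L^\infty$. For bounded $\zeta$, the field $\Phi_\zeta(\xi,w(\xi),\zeta)$ is Lipschitz in $(\xi,\zeta)$ and strongly monotone in $\zeta$. Difference quotients give $w\in W^{2,2}_{\rm loc}$. Since $\nu$ is a Lipschitz function of $(\xi,w,\nabla w)$, the claim follows.

**Step 4. Proof of (iii).** Over $R\cap\Omega$ we have $\nu=(1+|\nabla y|^2)^{-1/2}$ and $dx=\nu\,d\mathcal H^n$, and $a_\zeta(\nabla y)$ is $\nu$ times the inverse metric of the graph. Identifying functions on $R$ with functions on the graph, we obtain
$$
\int_R\langle a_\zeta(\nabla y)\nabla\eta,\nabla\eta\rangle\,dx=\int_{\Gamma\cap(R\times\mathbb R)}\nu^2|\nabla_\Gamma\eta|^2\,d\mathcal H^n.\tag{3.2}
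$$

Fix a compact $K\subset R$ and $\varepsilon>0$. There is a Lipschitz function $\theta:\Gamma\to[0,1]$ that vanishes near $\Gamma\setminus\Gamma_{\rm reg}$, equals $1$ over $K$, and satisfies $\int_\Gamma|\nabla_\Gamma\theta|^2<\varepsilon$. Indeed, by (G2) the compact set $\Gamma\setminus\Gamma_{\rm reg}$ is either empty or covered by finitely many balls with $\sum r_i^{n-2}$ arbitrarily small. Take the minimum of the usual cut-offs of these balls and use (G1).

For $\tau>0$ put $\eta=\theta\min\{1,(\nu/\tau-1)^+\}$. This function has compact support in $\{\nu>0\}$, and equals $1$ over $K$ if $\tau$ is small. Moreover,
$$
\int_\Gamma\nu^2|\nabla_\Gamma\eta|^2\le2\varepsilon+8\int_{\{\tau<\nu<2\tau\}}\theta^2|\nabla_\Gamma\nu|^2 .
$$
By Step 3 the last integral tends to $0$ with $\tau$. In view of (3.2), this proves (iii).

**Step 5. Proof of (iv).** If $x_0\in\Omega$, then $(x_0,\phi(x_0))\in\Gamma$. By (G4) this point is regular. Its tangent plane is that of the graph of $\phi$, so $\nu>0$ there and $x_0\in R$.

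Now let $x_0=0\in\partial\Omega$, with inner normal $e_n$, and suppose that $\phi(0)>0$. Let $\ell$ be the affine part of $\phi$ at $0$, and put
$$
Q(\xi)=|\xi|^2-\tfrac12+N(\xi_n-\xi_n^2),\qquad \beta(x)=\ell(x)+\tau rQ(x/r).
$$
Fix $N$ large and then $\tau>0$ small, so that $\operatorname{tr}(a_\zeta(\nabla\ell+\tau\nabla Q)D^2Q)\le-1$ on the unit ball. Then $-\nabla\cdot a(\nabla\beta)\ge\tau/r$ in $B_r$. We have $Q\ge1/2$ on the upper unit half-sphere and $\phi-\ell=o(r)$ in $B_r$. So, for small $r$, we have $\beta>\phi$ on $\bar\Omega\cap\partial B_r$ and $\beta>0$ in $B_r$.

Let $w=(y-\beta)^+$ in $O=\Omega\cap B_r$, and $w=0$ elsewhere. It vanishes near $\partial B_r$. By (2.3), (2.2), convexity and $|a|\le1$,
$$
\begin{aligned}
\|s\|_\infty\int_Ow\,dx&\ge\mathcal A(y)-\mathcal A(y-w)\ge\mathcal A_O(\beta+w)-\mathcal A_O(\beta)+\int_{\partial\Omega}w\\
&\ge\int_Oa(\nabla\beta)\cdot Dw+\int_{\partial\Omega}w\ \ge\ \frac\tau r\int_Ow\,dx.
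\end{aligned}
$$
Thus $y\le\beta$ in $O$ for small $r$. This contradicts $\beta(0)<\phi(0)$. $\square$

## §4. The Linearized Equation.

Let $\mathcal My=s$ and $0\le c\in L^\infty(\Omega)$. On $R=R(y)$ put
$$
A=a_\zeta(\nabla y),\qquad Lz=-\nabla\cdot(A\nabla z)+cz .
$$
The matrix $A$ is symmetric, continuous and positive definite on $R$, but it may degenerate near $S$. A connected component $G$ of $R$ is *floating* if $G\cap\partial\Omega=\emptyset$ and $c=0$ a.e. in $G$. Otherwise it is *anchored*. In Example 2.2, with $c=0$, every gap of $C$ is floating.

Fix $p>\max\{n,2\}$ and let $p'=p/(p-1)$. We write $z\in W^{1,q}_{0,\rm loc}(R)$ if $\xi z\in W^{1,q}_0(\Omega)$ for every Lipschitz $\xi$ with compact support in $R$. The space $L^\infty_c(R)$ consists of the bounded functions with compact support in $R$.

For bounded $h$, a solution of $Lz=h$ is a function $z\in W^{1,2}_{0,\rm loc}(R)$ satisfying the equation in distributions in $R\cap\Omega$. If $K'\subset R$ is a compact neighborhood of a compact set $K$, the $L^p$ theory [14] gives
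$$
\|z\|_{C^{0,1-n/p}(K)}+\|\nabla z\|_{L^p(K)}\le C\big(\|z\|_{L^2(K')}+\|h\|_{W^{-1,p}(\Omega)}\big).\tag{4.1}
$$
The constant depends on the coefficients only through $\|c\|_\infty$ and the ellipticity bounds and modulus of continuity of $A$ on $K'$.

The next lemma shows that no boundary condition can be imposed on bounded solutions along $S$.

**Lemma 4.1.** *Let $G$ be a component of $R$.*

*(i) A bounded solution of $Lz=0$ in $G$ is zero if $G$ is anchored, and constant if $G$ is floating.*

*(ii) For $h\in L^\infty_c(G)$, the equation $Lz=h$ has a bounded solution in $G$ if and only if $G$ is anchored or $\int_Gh=0$. The solution can be chosen linear in $h$, with*
$$
\|z\|_{L^\infty(G)}\le C_K\|h\|_{W^{-1,p}(\Omega)}\qquad\text{if }\operatorname{supp}h\subset K,\ K\subset G\text{ compact}.\tag{4.2}
$$

*Proof.* Let $z$ be a bounded solution of $Lz=h$. Testing with $\eta_j^2z$ gives
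$$
\int_G\eta_j^2\Big(\tfrac12\langle A\nabla z,\nabla z\rangle+cz^2\Big)\le2\|z\|_\infty^2\int_G\langle A\nabla\eta_j,\nabla\eta_j\rangle+\int_G\eta_j^2hz .
$$
By (3.1), the energy $\mathcal E(z)=\int_G(\langle A\nabla z,\nabla z\rangle+cz^2)$ is finite, and it is zero if $h=0$. This proves (i). If $G$ is floating, testing with $\eta_j$ gives $\int_Gh=\lim\int_G\langle A\nabla z,\nabla\eta_j\rangle=0$.

For existence, let $V=\{z\in W^{1,2}_{0,\rm loc}(G):\mathcal E(z)<\infty\}$. In the floating case we also require mean value zero on a fixed ball $B_0\Subset G$. By Poincaré's inequality and the connectedness of $G$, the energy controls the $W^{1,2}$ norm on compact subsets of $G$. Hence $V$ is a Hilbert space with norm $\mathcal E^{1/2}$.

The Riesz theorem gives $z\in V$ with $\mathcal E(z,\varphi)=\int h\varphi$ for all $\varphi\in V$. In the floating case this identity is unchanged if a constant is added to $\varphi$. So $Lz=h$. By (4.1),
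$$
t:=\max_K|z|\le C_K\|h\|_{W^{-1,p}} .
$$
Testing with $(\pm z-t)^+$ shows that these functions have zero energy. They are therefore constant, and they vanish on $K$. Hence $|z|\le t$ in $G$. $\square$

**Definition 4.2.** Let $m$ be a finite measure on $R$. A function $\psi\in W^{1,p'}_{0,\rm loc}(R)$ solves $L\psi=m$ *with no flux through $S$* if the equation holds in distributions in $R\cap\Omega$ and
$$
\int_R\psi h\,dx=\int_Rz\,dm\tag{4.3}
$$
whenever $h\in L^\infty_c(R)$ and $z$ is a bounded solution of $Lz=h$ in $R$.

Thus Green's formula has no term on $S$, although $z$ may jump across $S$.

**Lemma 4.3.** *Such a solution exists if and only if $m(G)=0$ for every floating component $G$. It is unique up to an arbitrary additive constant on each floating component.*

*Proof.* Necessity follows by taking $z=\chi_G$. The statement on uniqueness follows from (4.3) and Lemma 4.1(ii).

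For existence we work in one component $G$. By restricting $m$ to compact sets and smoothing, choose $m_k\in L^\infty_c(G)$, bounded in $L^1$, that converge to $m$ against bounded continuous functions. In the floating case, correct them by multiples of $\chi_{B_0}$ so that $\int m_k=0$. Let $\psi_k\in V$ be the solution of $L\psi_k=m_k$ constructed above. If $z\in V$ is the solution for $h$, symmetry gives
$$
\int_G\psi_kh\,dx=\mathcal E(\psi_k,z)=\int_Gzm_k\,dx.\tag{4.4}
$$
Let $\xi$ be Lipschitz with compact support in $G$, and let $\varphi\in C_c^\infty(\Omega)$. Take $h=\xi\varphi$, corrected by a multiple of $\chi_{B_0}$ in the floating case. Then (4.2) gives $|\int\xi\psi_k\varphi|\le C_\xi\|\varphi\|_{W^{-1,p}}$. So $\xi\psi_k$ is bounded in $W^{1,p'}_0(\Omega)$.

A subsequence of $\psi_k$ converges weakly in $W^{1,p'}_{0,\rm loc}(G)$ to a solution of $L\psi=m$. Finally, (4.3) follows from (4.4) and Lemma 4.1(i). $\square$

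We record a consequence that is of independent interest.

**Theorem 4.4.** *Suppose that $f_y\le-c_0<0$, and fix $u\in\mathcal U$. For $s\in L^\infty(\Omega)$ let $Y(s)$ be the solution of $\mathcal My=f(\cdot,y,u)+s$. Then $Y:L^\infty(\Omega)\to L^q(\Omega)$ is continuously Fréchet differentiable for $1\le q<\infty$. The function $Y'(s)h$ is the unique bounded solution of $Lz=h$ in $R(y)$, where $y=Y(s)$ and $c=-f_y(\cdot,y,u)$.*

*Proof.* By Lemma 2.1, $Y$ is well defined and $\|Y(\hat s)-Y(s)\|_\infty\le\|\hat s-s\|_\infty/c_0$. Let $s_k\to s$ in $L^\infty$, $\rho_k\downarrow0$ and $h_k\to h$ weakly$^*$ in $L^\infty$. Put
$$
z_k=\big(Y(s_k+\rho_kh_k)-Y(s_k)\big)/\rho_k .
$$
These functions are uniformly bounded. By Theorem 3.1(ii), on each compact subset of $R$ they eventually solve linear equations with right side $h_k$. The leading coefficients converge uniformly to $A$, and the zero order coefficients converge boundedly a.e. to $c$.

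By (4.1) and Lemma 4.1(i), $z_k$ converges locally uniformly in $R$ to the unique bounded solution $Th$ of $Lz=h$. Taking $h_k=h$ shows that $T$ is defined on all of $L^\infty$, with $\|Th\|_\infty\le\|h\|_\infty/c_0$. The same compactness argument gives $Th_k\to Th$ locally uniformly. Since $|S|=0$, we obtain $z_k-Th_k\to0$ in $L^q$.

Bounded sequences in $L^\infty$ have weakly$^*$ convergent subsequences, so $Y$ is strictly Fréchet differentiable at every point. Hence it is of class $C^1$. $\square$

## §5. Variation along Given Feasible Pairs.

We return to the general case $f_y\le0$. Fix a feasible pair $(y,u)$, and let $L$ be as in §4 with $c=-f_y(\cdot,y,u)$. A floating component $G$ is called *saturated* if
$$
f(x,y(x),u(x))=\sup_{v\in U}f(x,y(x),v)\qquad\text{a.e. in }G,\tag{5.1}
$$
or if the same holds with the infimum. When $f_y<0$ there are no floating components, and hence no saturated ones.

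Call $v\in\mathcal U$ *local* if $v=u$ outside a compact subset of $R$. For such $v$ put
$$
h_v=f(\cdot,y,v)-f(\cdot,y,u),\qquad h^0_v=f^0(\cdot,y,v)-f^0(\cdot,y,u).
$$
Let $\mathcal K$ be the convex cone generated by the pairs $(h_v,h_v^0)$. Let $\mathcal V$ be the convex cone of triples $(h,h^0,z)$ such that $(h,h^0)\in\mathcal K$ and $z$ is a bounded solution of $Lz=h$ in $R$. For such a triple put
$$
z^0=\int_\Omega\big(f^0_y(x,y,u)z+h^0\big)\,dx .
$$

**Theorem 5.1.** *Suppose that $(y,u)$ has no saturated component, and let $(h,h^0,z)\in\mathcal V$. Then there are $\rho_k\downarrow0$ and feasible pairs $(y_k,u_k)$ such that $(y_k-y)/\rho_k$ is bounded in $L^\infty(\Omega)$ and*
$$
\frac{y_k-y}{\rho_k}\to z\ \text{ uniformly on compact subsets of }R,\qquad\frac{J(y_k,u_k)-J(y,u)}{\rho_k}\to z^0.\tag{5.2}
$$

A perturbed control need not have any state near $y$. We therefore add damping terms to the equation, and cancel them later.

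Let $G$ be a union of finitely many components of $R$, and let $D_0\subset G$ be a compact set meeting each of them. Let $D\subset G$ be a compact neighborhood of $D_0$, and put $b=\chi_D$. Take $0<\varepsilon\le\rho$, $e\in L^\infty(D)$, and $\hat u\in\mathcal U$ equal to $u$ outside $D_0$. By Lemma 2.1(iii), the equation
$$
\mathcal M\hat y=f(\cdot,\hat y,\hat u)-b(\hat y-y-\rho e)-\varepsilon(\hat y-y)\tag{5.3}
$$
has exactly one solution. Put $\hat z=(\hat y-y)/\rho$, and let $M$ be the constant in (A2) for $N=\|y\|_\infty$. Then
$$
\|\hat y-y\|_\infty\le2M+\rho\|e\|_\infty,\qquad\|\hat z\|_\infty\le\max\{\|e\|_\infty,\|\hat z\|_{L^\infty(D_0)}\}.\tag{5.4}
$$
Indeed, where either upper bound is exceeded, the right side of (5.3) is strictly smaller than $f(\cdot,y,u)$, because $f_y\le0$. So Lemma 2.1(i) applies. The lower bounds are obtained in the same way. Note that (5.4) does not depend on $\varepsilon$.

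**Lemma 5.2.** *Let $y_k=y+\rho_kz_k$ solve (5.3) with data $\rho_k,\varepsilon_k,e_k,u_k$. Suppose that $\rho_k\to0$, $e_k$ is bounded in $L^\infty(D)$, $|\{u_k\ne u\}|\to0$, and*
$$
q_k:=\rho_k^{-1}h_{u_k}+be_k\to q\quad\text{in }W^{-1,p}(\Omega),
$$
*where $q\in L^\infty(\Omega)$. If $Z$ is a bounded solution of $(L+b)Z=q$ in $G$, then $z_k\to Z$ uniformly on $D$.*

*Proof.* It suffices to argue along subsequences. By (5.4) and Lemma 2.1(ii), we may assume that $y_k\to y'$ in $L^1$, where $\mathcal My'=f(\cdot,y',u)-b(y'-y)$. Lemma 2.1(i) with $t=0$, used in both orders, gives $\int_D|y'-y|^2\le0$. So $y'=y$ on $D$, and $D_0\subset R(y')$.

By Theorem 3.1(ii), $y_k\to y$ uniformly on $D_0$. The second bound in (5.4) then gives $\|y_k-y\|_{L^\infty(\Omega)}\to0$. Applying Theorem 3.1(ii) again, we obtain $C^1$ convergence on compact subsets of $R$.

On each such set, for large $k$,
$$
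-\nabla\cdot(A_k\nabla z_k)+(c_k+b+\varepsilon_k)z_k=q_k,
$$
where
$$
A_k=\int_0^1a_\zeta(\nabla y+\theta\nabla(y_k-y))\,d\theta,\qquad c_k=-\int_0^1f_y(\cdot,y+\theta(y_k-y),u_k)\,d\theta .
$$
Here $A_k\to A$ locally uniformly, and $c_k\to c$ boundedly and in measure. Every component of $G$ is anchored for $L+b$.

Suppose that $\|z_k\|_\infty\to\infty$. By (4.1), a subsequence of $z_k/\|z_k\|_\infty$ converges locally uniformly to a bounded solution $w$ of $(L+b)w=0$ in $G$. By (5.4), $\max_{D_0}|w|=1$. This contradicts Lemma 4.1(i).

So $z_k$ is bounded. By (4.1), a subsequence converges locally uniformly to a bounded solution of $(L+b)w=q$ in $G$. By Lemma 4.1(i), this solution is $Z$. $\square$

*Proof of Theorem 5.1.* Write $(h,h^0)=\sum_j\lambda_j^*(h_{v_j},h^0_{v_j})$, a finite sum with $\lambda^*_j\ge0$. Fix a nonempty compact $K_0\subset R$ outside which all $v_j$ equal $u$. Let $G$ be the union of the finitely many components that meet $K_0$.

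**Step 1. Balancing the floating components.** Let $G_i\subset G$ be a floating component. It is not saturated, $U$ is separable, and $f$ is continuous in the control. Hence there are two controls $v$, equal to $u$ outside a compact subset of $G_i$, one with $\int h_v>0$ and one with $\int h_v<0$. Add these to the list of the $v_j$, with weights $\lambda_j^*=0$. Choose a compact $D_0$, with $K_0\subset D_0\subset G$, outside which all the controls in the list equal $u$. Then choose $D$ as above.

Let $\mathcal B=\{r\in L^\infty(D):|r|\le1\}$. For $r\in\mathcal B$ we define weights $\lambda[r]\ge0$ by modifying $\lambda^*$. For each floating $G_i$, give to the one of its two controls that has the appropriate sign the weight for which
$$
\int_{G_i}(h[r]-h+br)\,dx=0,\qquad\text{where }h[r]=\sum_j\lambda_j[r]h_{v_j}.
$$
Let $Z[r]-z$ be the solution given by Lemma 4.1(ii) for the right side $h[r]-h+br$, extended by zero outside $G$. Then
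$$
LZ[r]=h[r]+br,\qquad|\lambda[r]-\lambda^*|+\|Z[r]-z\|_\infty\le C\|r\|_\infty.\tag{5.5}
$$
The embedding $L^p\subset W^{-1,p}$ is compact. So if $r_k\to r$ weakly$^*$, then $\lambda[r_k]\to\lambda[r]$ and $Z[r_k]\to Z[r]$ uniformly. With $e[r]=Z[r]+r$ we have
$$
(L+b)Z[r]=h[r]+be[r].\tag{5.6}
$$

**Step 2. Spike variations.** Let $\lambda\ge0$ range over a compact set containing all the $\lambda[r]$. For small $\rho$ and an integer $N$, let $E_j$ be the set of $x\in\Omega$ for which the fractional part of $Nx_1$ lies in $[\rho\sum_{i<j}\lambda_i,\ \rho\sum_{i\le j}\lambda_i)$. These sets are disjoint.

For fixed $\rho$, the functions $\omega_j=\rho^{-1}\chi_{E_j}-\lambda_j$ tend to zero weakly$^*$ as $N\to\infty$, uniformly in $\lambda$. We can therefore fix $N=N(\rho)$ so that, for all $j$ and $\lambda$,
$$
\|\omega_jh_{v_j}\|_{W^{-1,p}}+\Big|\int_\Omega\omega_jh^0_{v_j}dx\Big|+\Big|\int_\Omega\omega_j\,dx\Big|\le\rho.\tag{5.7}
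$$
Let $u_{\rho,\lambda}$ be equal to $v_j$ on $E_j$ and to $u$ elsewhere. It differs from $u$ only on a subset of $D_0$ of measure $O(\rho)$. Also, $|\{u_{\rho,\lambda'}\ne u_{\rho,\lambda}\}|\to0$ as $\lambda'\to\lambda$.

**Step 3. A fixed point.** For $0<\varepsilon\le\rho$ and $r\in\mathcal B$, solve (5.3) with $\hat u=u_{\rho,\lambda[r]}$ and $e=e[r]$. Put
$$
T_{\rho,\varepsilon}(r)=(\hat z-Z[r])|_D .
$$
We claim that
$$
\kappa(\rho):=\sup\{\|T_{\rho,\varepsilon}(r)\|_{L^\infty(D)}:r\in\mathcal B,\ 0<\varepsilon\le\rho\}\to0\qquad(\rho\to0).\tag{5.8}
$$
To see this, take $\rho_k\to0$, $\varepsilon_k\le\rho_k$ and $r_k\in\mathcal B$. We may assume that $r_k\to r$ weakly$^*$. By (5.7), the functions $q_k$ of Lemma 5.2 converge to $h[r]+be[r]$. By that lemma and (5.6), $\hat z_k\to Z[r]$ uniformly on $D$. Since also $Z[r_k]\to Z[r]$, (5.8) follows.

Thus $T_{\rho,\varepsilon}$ maps $\mathcal B$ into itself for small $\rho$. Regard $\mathcal B$ as a closed convex subset of $L^p(D)$. By (5.4) and Lemma 2.1(ii), the range of $T_{\rho,\varepsilon}$ is relatively compact. The same lemma and uniqueness for (5.3) show that $T_{\rho,\varepsilon}$ is continuous. Schauder's theorem gives a fixed point $r$, and $\|r\|_\infty\le\kappa(\rho)$.

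At the fixed point, $\hat z=e[r]$ on $D$. So the first damping term in (5.3) vanishes:
$$
\mathcal M\hat y=f(\cdot,\hat y,u_{\rho,\lambda[r]})-\varepsilon(\hat y-y).
$$
By (5.4) and (5.5),
$$
|\lambda[r]-\lambda^*|+\|\hat z-z\|_{L^\infty(D)}\le C\kappa(\rho),\qquad\|\hat z\|_\infty\le\|z\|_\infty+C\kappa(\rho).\tag{5.9}
$$

**Step 4. Passage to the limit.** Keep $\rho$ fixed and let $\varepsilon\to0$. Along a subsequence, the weights converge to some $\lambda_\rho$ and the states converge in $L^1$ to some $y_\rho$. By Step 2 and Lemma 2.1(ii), the pair $(y_\rho,u_\rho)$ with $u_\rho=u_{\rho,\lambda_\rho}$ is feasible. The bounds (5.9) persist. By (5.7), $\rho^{-1}\int h^0_{u_\rho}\to\int h^0$ as $\rho\to0$.

Now let $K_0$ run through a compact exhaustion of $R$, and choose $\rho$ small enough at each stage. We obtain feasible pairs $(y_k,u_k)$ such that $z_k=(y_k-y)/\rho_k$ is bounded by $\|z\|_\infty+1$ and tends to $z$ locally uniformly in $R$. Moreover $|\{u_k\ne u\}|\to0$ and $\rho_k^{-1}\int h^0_{u_k}\to\int h^0$. Finally,
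$$
\frac{J(y_k,u_k)-J(y,u)}{\rho_k}=\int_\Omega\int_0^1f^0_y(x,y+\theta\rho_kz_k,u_k)\,d\theta\;z_k\,dx+\frac1{\rho_k}\int_\Omega h^0_{u_k}dx .
$$
This tends to $z^0$ by (A3), dominated convergence and $|S|=0$. $\square$

## §6. Weak Pontryagin Maximum Principle.

Define the Hamiltonian by
$$
H(x,y,u,\psi^0,\psi)=\psi^0f^0(x,y,u)+\psi f(x,y,u).
$$

**Theorem 6.1.** *Assume (A1)–(A4). Let $(\bar y,\bar u)$ be an optimal pair for $(P_\delta)$, with regular set $R$ and singular set $S$. Then the active set*
$$
K=\{x\in R:g(x,\bar y(x))=\delta\}
$$
*is a compact subset of $R\cap\Omega$. There are a number $\psi^0\le0$, a nonpositive measure $\mu$ supported in $K$, and a function $\psi\in W^{1,p'}_{0,\rm loc}(R)$, not all zero, such that*
$$
\begin{cases}-\nabla\cdot(a_\zeta(\nabla\bar y)\nabla\psi)=f_y(x,\bar y,\bar u)\psi+\psi^0f^0_y(x,\bar y,\bar u)+g_y(x,\bar y)\mu\quad\text{in }R\cap\Omega,\\ \psi=0\text{ on }R\cap\partial\Omega,\qquad\text{with no flux through }S,\end{cases}\tag{6.1}
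$$
$$
H(x,\bar y(x),\bar u(x),\psi^0,\psi(x))=\max_{v\in U}H(x,\bar y(x),v,\psi^0,\psi(x))\qquad\text{a.e. in }\Omega.\tag{6.2}
$$
*If $(\bar y,\bar u)$ has no saturated component, in particular if $f_y<0$, the multipliers can be chosen with*
$$
|\psi^0|+\|\mu\|>0.\tag{6.3}
$$

The variations of §5 converge uniformly only away from $S$. We therefore need to know that the constraint is strictly inactive near $S$.

**Lemma 6.2.** *The set $K$ is a compact subset of $R\cap\Omega$. For every neighborhood $O$ of $K$,*
$$
\sup_{x\in R\setminus O}g(x,\bar y(x))<\delta .
$$

*Proof.* Let $x_k\in R$, with $g(x_k,\bar y(x_k))\to\delta$, $x_k\to x_0$ and $\bar y(x_k)\to t_0$. It suffices to show that $x_0\in R\cap\Omega$.

Since $g(x_0,t_0)=\delta>0$, we have $g_y(x_0,t_0)\ne0$. Suppose it is positive; otherwise argue with $-\bar y$. Near $x_0$ there is a $C^1$ function $\phi$ with $g(x,\phi(x))=\delta$ and $\phi(x_0)=t_0$. By (A4), $g(x,\cdot)$ is strictly increasing on $[\phi(x),\infty)$. Hence $\bar y\le\phi$ near $x_0$, and the essential upper limit of $\bar y$ at $x_0$ is $t_0$.

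If $x_0\in\partial\Omega$, then $g(x_0,0)\le0$ forces $t_0>0$, contrary to Theorem 3.1(iv). So $x_0\in\Omega$, and the same statement gives $x_0\in R$. $\square$

*Proof of Theorem 6.1.* If $G$ is a saturated component, take $\psi^0=0$, $\mu=0$ and $\psi=\pm\chi_G$, with the plus sign in the case (5.1). Then (6.2) holds, and (6.1) holds by Lemma 4.3. From now on assume that there is no saturated component.

Let $(h,h^0,z)\in\mathcal V$, and put $w=g_y(\cdot,\bar y)z$. Let $(y_k,u_k)$ be given by Theorem 5.1. On a compact neighborhood $O\subset R$ of $K$ we have, uniformly,
$$
g(x,y_k(x))\le\delta+\rho_k\big(w(x)+o(1)\big).\tag{6.4}
$$
Outside $O$ we have $g(\cdot,y_k)<\delta$ a.e. for large $k$, by Lemma 6.2 and because $\|y_k-\bar y\|_\infty\to0$.

If $w<0$ on $K$, we can choose $O$ so that $w<0$ on $O$. Then $(y_k,u_k)$ is admissible for large $k$, and optimality gives $z^0\ge0$. Thus, in $\mathbb R\times C(K)$, the convex cone
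$$
\mathcal C=\{(z^0,\ g_y(\cdot,\bar y)z|_K):(h,h^0,z)\in\mathcal V\}
$$
does not meet the open convex cone $\mathcal O=\{(t,w):t<0,\ w<0\text{ on }K\}$. If $K$ is empty, the second factor is omitted.

Separation gives $\psi^0\le0$ and a measure $\mu\le0$ on $K$ that satisfy (6.3) and
$$
\int_Rz\,dm+\psi^0\int_\Omega h^0dx\le0,\qquad\forall(h,h^0,z)\in\mathcal V,\tag{6.5}
$$
where $m=\psi^0f^0_y(\cdot,\bar y,\bar u)\,dx+g_y(\cdot,\bar y)\mu$. For a floating component $G$, the triples $(0,0,\pm\chi_G)$ belong to $\mathcal V$, so $m(G)=0$. By Lemma 4.3, problem (6.1) has a solution $\psi$.

Fix a component $G$. Let $\mathcal K_G\subset\mathcal K$ be the cone generated by the controls that differ from $\bar u$ only on compact subsets of $G$. For $(h,h^0)\in\mathcal K_G$ put
$$
\alpha=\int_Gh\,dx,\qquad\beta=\int_G(\psi h+\psi^0h^0)\,dx .
$$
If $G$ is anchored, then Lemma 4.1(ii), (4.3) and (6.5) give $\beta\le0$.

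If $G$ is floating, they give $\beta\le0$ whenever $\alpha=0$. The pairs $(\alpha,\beta)$ form a convex cone, on which $\alpha$ takes both signs because $G$ is not saturated. It follows that $\beta_1/\alpha_1\le\beta_2/\alpha_2$ whenever $\alpha_1>0>\alpha_2$. So there is $\gamma\in\mathbb R$ such that $\beta\le\gamma\alpha$ on the whole cone. Replace $\psi$ by $\psi-\gamma$ on $G$. This preserves (6.1), and now $\beta\le0$ on $\mathcal K_G$ in this case too.

Finally, use the control equal to a constant $v\in U$ on a compact set $F\subset G$, and to $\bar u$ elsewhere. We obtain
$$
\int_F\big[H(x,\bar y,v,\psi^0,\psi)-H(x,\bar y,\bar u,\psi^0,\psi)\big]dx\le0 .
$$
Since $F$ and $G$ are arbitrary and $|S|=0$, the integrand is nonpositive a.e. in $\Omega$. Letting $v$ run through a countable dense subset of $U$ and using continuity in $v$, we obtain (6.2). $\square$

**Remark 6.3.** If $f_y<0$, Lemma 4.3 shows that $\psi$ is uniquely determined by $\psi^0$ and $\mu$. The Dirichlet condition for $\psi$ is imposed only on $R\cap\partial\Omega$. Where the optimal surface leaves the boundary or meets it vertically, the no flux condition takes its place.

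## §7. Strong Pontryagin Maximum Principle.

To obtain $\psi^0=-1$ we use the stability notion of Bonnans and Casas [4], in the form given in [6].

**Definition 7.1.** Problem $(P_\delta)$ is *strongly stable on the right* if there are $C,\varepsilon>0$ such that
$$
\inf(P_{\delta'})\ge\inf(P_\delta)-C(\delta'-\delta)\qquad\text{for }\delta\le\delta'\le\delta+\varepsilon.\tag{7.1}
$$

The function $\delta\mapsto\inf(P_\delta)$ is nonincreasing, so it is differentiable almost everywhere on the interval where it is finite. Hence (7.1) holds for almost every $\delta$ for which an optimal pair exists.

**Theorem 7.2.** *Assume (A1)–(A4) and (7.1). Let $(\bar y,\bar u)$ be an optimal pair with no saturated component. Then the conclusions of Theorem 6.1 hold with $\psi^0=-1$ and $\|\mu\|\le C$. In particular, if $f_y<0$, then for almost every $\delta>0$ every optimal pair of $(P_\delta)$ satisfies (6.1)–(6.2) with $\psi^0=-1$.*

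*Proof.* Let $(z^0,w)\in\mathcal C$, and let $(y_k,u_k)$ be the corresponding feasible pairs. Put
$$
\delta_k=\max\{\delta,\operatorname{ess\,sup}g(\cdot,y_k)\}.
$$
By (6.4), used with arbitrarily small neighborhoods $O$,
$$
\limsup_{k\to\infty}\frac{\delta_k-\delta}{\rho_k}\le\|w^+\|_{C(K)} .
$$
The pair $(y_k,u_k)$ is admissible for $(P_{\delta_k})$. Hence (7.1) and (5.2) give $z^0+C\|w^+\|_{C(K)}\ge0$. So $\mathcal C$ does not meet the open convex cone
$$
\mathcal O'=\{(t,w):t+C\|w^+\|_{C(K)}<0\}.
$$
Choose $(\psi^0,\mu)$ such that $\psi^0t+\int w\,d\mu$ is nonpositive on $\mathcal C$ and positive on $\mathcal O'$. Since $(-1,0)\in\mathcal O'$, we may normalize $\psi^0=-1$. Since $\mathcal O\subset\mathcal O'$, we have $\mu\le0$. The points $(t,1)$ with $t<-C$ give $\|\mu\|\le C$.

Thus (6.5) holds, and the proof is completed as that of Theorem 6.1. $\square$

The last example shows that saturated components must be excluded, both in (6.3) and in Theorem 7.2. This exception has no counterpart for the equations of [6].

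**Example 7.3.** Let $\Omega=(-1,1)$, $U=[0,1]$, $f=u$, $g=y$ and $\delta>6$. Put
$$
\bar y(x)=5+\sqrt{1-x^2},\qquad\bar u\equiv1,\qquad f^0=(y-\bar y(x))^2-\tfrac12\sqrt{1-u}.
$$
By (2.5) with $\sigma=-x$, the pair $(\bar y,\bar u)$ is admissible. Its cost is $0$, and every feasible pair with $u\equiv1$ has nonnegative cost.

Let $(y,u)$ be feasible with $\Delta=\int_\Omega(1-u)\,dx>0$, and let $\sigma$ be as in (2.5). Then $\Delta=(1-\sigma(-1))+(1+\sigma(1))$. By symmetry we may assume that $1+\sigma(1)\ge\Delta/2$. It follows that
$$
1+\sigma(x)=1+\sigma(1)+\int_x^1u\,dt\ge\max\Big\{\frac\Delta2,\ 1-x-\frac\Delta2\Big\}\ge\frac{1-x}2 .
$$
In particular $\sigma>-1$ on $\bar\Omega$, so $m_-=0$. Therefore $y(x)\le\int_x^1(1+\sigma)^{-1/2}dt\le4$, and $J(y,u)\ge2-1>0$.

Hence $(\bar y,\bar u)$ is optimal for every $\delta>6$, and these problems are strongly stable on the right. The constraint is inactive, so $\mu=0$. If $\psi^0<0$, the function $v\mapsto\frac12|\psi^0|\sqrt{1-v}+\psi v$ is not maximal at $v=1$ for any real $\psi$. So (6.2) forces $\psi^0=0$. Here $R=(-1,1)$ is a saturated component, and the multiplier given by Theorem 6.1 is $(\psi^0,\mu,\psi)=(0,0,1)$.
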